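# A Square-Root Law for Online Compressed Robust PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when robust principal component analysis is possible on a stream compressed by one fixed linear operator. The samples lie in an unknown $r$-dimensional subspace of $\mathbb R^d$, are sparsely corrupted, and are compressed at ratio $s$ in mini-batches of size $n$. If $n^2<(d-r)/(sd-r)$, no operator and no algorithm can recover them. From this threshold on, a Gaussian operator and a one-pass convex algorithm recover the subspace, the samples and the corruptions exactly. The compression ratio need only exceed the degrees of freedom per entry by a logarithmic factor, and the corruptions, placed at random, may take adversarial values. The critical mini-batch size is thus about $1/\sqrt s$, whereas compressing samples separately requires about $1/s$ different operators. The law extends to fast Hadamard operators, up to logarithms, and to the identification of nonlinear signal models.**

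## I. Introduction

Robust principal component analysis (RPCA) splits a data matrix into a low-rank part and a sparse part. Principal component pursuit [3] does so exactly, under incoherence and randomness assumptions, by solving

$$\min_{L,E}\ \|L\|_*+\lambda\|E\|_1\quad\text{s.t.}\quad X=L+E .$$

Two lines of work reduce its cost. Online methods [5], [12] keep only a small summary of the past, but they read raw samples. Compressive methods [18], [22], [23] read only $\mathcal A(X)$, but their operator $\mathcal A$ acts on the whole data matrix at once.

Pan, Feng, Chen and Yang [14] asked for both savings together: one known operator is applied again and again to a stream, and the low-rank component is to be recovered online. Their recovery theorem appeals to [23], where the operator is a uniformly random projection of the entire matrix. A reused operator is not of that kind, and for their sample-by-sample model recovery is impossible. If $Az=0$, then the samples $Uv_t$ and $(U+zw^\top)v_t$ give identical observations for every $w$. The same obstruction is familiar in blind compressed sensing [7]. The experiments in [14], however, improve sharply when samples are processed in small mini-batches.

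The usual remedy is to draw a new operator for every sample [1], [9], [13]. Tachella, Chen and Davies [16] showed that a symmetry of the signal model can take the place of new operators. Applied to mini-batches of size $n$ at compression ratio $s$, their necessary condition gives $n\ge1/\sqrt s$. Their sufficient conditions, proved for several independent operators and for cyclic groups, require $n>1/s$. A bound that they conjecture for general groups would close this gap in order of magnitude. Their results concern identifiability from unlimited data, and give neither a decoder nor protection against outliers.

This paper settles the question of [14]. For samples from an $r$-dimensional subspace of $\mathbb R^d$, a fixed operator permits recovery precisely when

$$n^2\ \ge\ \frac{d-r}{sd-r}. \tag{1}$$

The result has three main features. First, the threshold is exact, and a convex algorithm attains it even when a constant fraction of the entries is corrupted. No initial subspace, bound on the condition number, or assumption on the outlier values is needed. Second, the operator is very small. At the threshold it maps a whole mini-batch to $O(d\sqrt s)$ numbers, which can be as few as $\tilde O(\sqrt{dr})$. Third, reusing the operator costs almost nothing. For bounded incoherence the subspace is found from $\tilde O(dr)$ measurements in total, and every method needs $r(d-r)$.

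## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $e_i$ for the standard basis vectors. $P_{\mathcal W}$ is the orthogonal projection onto a subspace $\mathcal W$. Throughout, $1\le r<d$ and $1\le n\le d$, and

$$D=dn,\qquad R=rn,\qquad \bar R=R+\log d .$$

A mini-batch $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ is compressed to

$$\mathcal A(X)=A\,\mathrm{vec}(X)=\sum_{j=1}^nA_jx_j\in\mathbb R^p,\qquad A=[A_1,\dots,A_n].$$

The columns of $A$ are $a_1,\dots,a_D$, and the compression ratio is $s=p/D\le1$. We read (1) as the inequality $n(p-R)\ge d-r$, so that it includes $sd>r$. The operator is *Gaussian* if $A$ has independent $N(0,1/p)$ entries. It is *separable* if $A$ is block diagonal, so that each sample is compressed on its own.

**Definition 1** ($\mu$-incoherence [3]). *An $r$-dimensional subspace $\mathcal U\subset\mathbb R^d$ with orthonormal basis $U$ is $\mu$-incoherent if $\|U^\top e_i\|^2\le\nu:=\mu r/d$ for all $i$.*

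### B. Online Compressed Robust PCA with a Fixed Operator

At time $t$ we observe $y_t=\mathcal A(L_t+E_t)$. The subspace $\mathcal U$ is fixed before $A$ is drawn, and the stream obeys two assumptions.

**(M1)** $L_t=UV_t$ with $\mathrm{vec}(V_t)=\Sigma^{1/2}\xi_t$, where $\Sigma\in\mathbb R^{R\times R}$ is an arbitrary unknown positive definite matrix. The $\xi_t$ are independent, $\mathbb E\,\xi_t\xi_t^\top=I$, and $\|\langle\xi_t,u\rangle\|_{\psi_2}\le\kappa$ for all unit vectors $u$.

**(M2)** Entry $i$ of mini-batch $t$ belongs to a random set $\Omega$ with probability $\pi_{it}\le1/4$, where $\sum_i\pi_{it}\le\rho D$ for every $t$. These events are independent. The $E_t$ vanish outside $\Omega$. Their values on $\Omega$ are arbitrary and may depend on $A$, $\Omega$ and the entire stream.

The operator, the sequence $(\xi_t)$ and $\Omega$ are mutually independent. Samples within a mini-batch may be strongly correlated, and corruptions may be concentrated in particular regions.

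Let $\mathcal U^n$ be the set of mini-batches whose columns lie in $\mathcal U$. The clean measurements $w_t=\mathcal A(L_t)$ lie in the subspace

$$\mathcal W=\mathcal A(\mathcal U^n)=A_1\mathcal U+\dots+A_n\mathcal U\subset\mathbb R^p .$$

The algorithm first learns $\mathcal W$. The first $T$ observations form a matrix $Y=W+AS$, where $W$ has columns $w_t$ and $S$ has columns $\mathrm{vec}(E_t)$. We separate the two terms by

$$\min_{W',S'}\ \|W'\|_*+\lambda\|S'\|_1\quad\text{s.t.}\quad Y=W'+AS'. \tag{2}$$

This program is due to Mardani, Mateos and Giannakis [10]. Their sufficient conditions restrict products of the rank and the sparsity, so a different analysis is needed here.

The algorithm then passes from $\mathcal W$ to $\mathcal U$. A vector of $\mathcal U$ may occupy any position in a mini-batch, which suggests the identity

$$\mathcal U=\{u\in\mathbb R^d:\ A_ju\in\mathcal W\text{ for all }j\}. \tag{3}$$

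Each of the $p-R$ equations defining $\mathcal W$ is used $n$ times in (3). Since $p-R$ is itself proportional to $n$, this produces the square in (1). Subspace methods for blind channel identification [11] reuse equations in a similar way.

The parameters are

$$K=\lceil2\rho D+30\log d\rceil,\qquad T=\lceil C_1(\bar R+\nu K)\log d\rceil,\qquad\lambda=\frac{c_0}{\sqrt{K+T}}. \tag{4}$$

**Algorithm 1: Online recovery with a fixed operator**

1. Store $y_1,\dots,y_T$ and solve (2), obtaining $(\hat W,\hat S)$. Let $\hat{\mathcal W}$ be the column space of $\hat W$.
2. Compute $\hat{\mathcal U}$ from $\hat{\mathcal W}$ by Algorithm 2.
3. For $t\le T$, read $\hat E_t$ from $\hat S$. For each later $t$, let $\hat E_t$ minimize $\|E\|_1$ subject to $y_t-\mathcal A(E)\in\hat{\mathcal W}$.
4. Output $\hat E_t$ and the solution $\hat L_t\in\hat{\mathcal U}^n$ of $\mathcal A(\hat L_t)=y_t-\mathcal A(\hat E_t)$. Discard $y_t$.

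**Algorithm 2: The basis recovery**

1. Stack the matrices $(I-P_{\hat{\mathcal W}})A_j$, $j=1,\dots,n$, vertically.
2. Return the null space of the stack.

### C. Performance Guarantees

The first theorem locates the threshold for uncorrupted data. It involves no unspecified constants.

**Theorem 1** (identification threshold).

*(a) Let $A$ be Gaussian and let (1) hold. For each fixed $\mathcal U$, almost surely $\mathcal A$ is injective on $\mathcal U^n$ and (3) holds.*

*(b) Let $T\ge r/n$ be any integer, and let $L=[L_1,\dots,L_T]$ have a density on the manifold of $d\times nT$ matrices of rank $r$. Suppose that*

$$(p-R)\min\{T,R\}<r(d-r).$$

*Then, for every operator, every measurable decoder recovers $L$ from $\mathcal A(L_1),\dots,\mathcal A(L_T)$ with probability zero. In particular, this applies to every such $T$ when (1) fails.*

*(c) For separable operators, the conclusion of (b) holds whenever $n(sd-r)<d-r$.*

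The main theorem says that the threshold does not move when corruptions are present and the decoder must be efficient. The constants $c_0,C_1,c,C$ depend only on $\kappa$.

**Theorem 2** (main result). *Assume (M1) and (M2), let $A$ be Gaussian, and suppose that*

$$\mu r\le\frac{cd}{\log d},\qquad s\ge C\Big(\rho\log\frac e\rho+\frac{(r+\log d)\log d}{d}\Big). \tag{5}$$

*If (1) holds, then on an event of probability at least $1-d^{-10}$, Algorithm 1 returns $\mathcal U$ and $(L_t,E_t)_{t\le T}$ exactly. Given this event, each later mini-batch is recovered exactly, on arrival, with probability at least $1-d^{-10}$.*

*If (1) fails, take Gaussian coefficients and no corruption. Then any operator of the same size drawn independently of the data, with any decoder and any horizon $T\ge r/n$, recovers the stream with probability zero for almost every $\mathcal U$.*

The bound on $s$ in (5) is within logarithmic factors of $\rho+r/d$, the number of degrees of freedom per entry. At the smallest $n$ satisfying (1) we have $n^2\le8/s$. Therefore

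$$p\le3d\sqrt s,\qquad pT=O\big(d\,(r+\mu\rho r+\log d)\log d\big).$$

The second quantity is the number of measurements used to learn $\mathcal U$. It also bounds the state kept between mini-batches, not counting the operator or the workspace of the convex solvers.

A Gaussian operator is expensive to store, so we also treat a relative of the noiselets used in [14]. Let $H\in\{\pm1\}^{D\times D}$ satisfy $H^\top H=DI$. A *Hadamard operator* is obtained by multiplying the columns of $H$ by independent random signs, sampling $p$ rows independently and uniformly, and dividing by $\sqrt p$. For the Walsh–Hadamard matrix it takes $O(D+p\log D)$ bits to store and $O(D\log D)$ operations to apply.

**Theorem 3** (fast operators). *Assume (M1) and (M2). The recovery guarantee of Theorem 2 holds for a Hadamard operator if*

$$\mu r\le\frac{cd}{\log d},\qquad s\ge C\Big(\rho+\frac{r+\log d}{d}\Big)\log^4d,\qquad n^2s\ge C\log d .$$

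The law is not confined to subspaces. The last theorem covers unions of subspaces, sparse dictionary models and manifolds. It concerns identifiability only.

**Theorem 4** (nonlinear models). *Let $\mathcal X\subset\mathbb R^d$ contain $0$ and be a countable union of bounded sets of upper box dimension at most $k$. If $A$ is Gaussian and $p>kn+\max\{d/n,\,k+1\}$, then almost surely*

$$\mathcal X=\{x\in\mathbb R^d:\ A_jx\in\mathcal A(\mathcal X^n)\text{ for all }j\}.$$

For $1\le k\le d$ and $n=\lceil\sqrt{d/k}\,\rceil$, one operator with more than $2\sqrt{kd}+k+1$ rows therefore determines $\mathcal X$ from its set of possible measurements. Some anchor such as $0\in\mathcal X$ is necessary, because translating $\mathcal X$ by a null vector of $\sum_jA_j$ changes no measurement.

## III. Proof

The argument has five steps. (I) We prove Theorem 1. (II) We show that a random support carries only a small part of every perturbation of $S$, measured in a suitable norm. (III) We show that the compressed low-rank matrix $W$ is incoherent, whatever $\Sigma$ is. (IV) We verify the required properties of the two random operators and deduce Theorems 2 and 3. (V) We prove Theorem 4.

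### Step I: the threshold

*Proof of Theorem 1.* (a) Let $U_\perp$ be an orthonormal basis of $\mathcal U^\perp$. The matrices $A_jU$ and $A_jU_\perp$, $j\le n$, are independent Gaussian matrices. Since (1) implies $p>R$, the matrix $[A_1U,\dots,A_nU]$ is almost surely injective, and its range is $\mathcal W$.

Condition on this matrix and let $O$ be an orthonormal basis of $\mathcal W^\perp$. The stack of the matrices $O^\top A_jU_\perp$ has size $n(p-R)\times(d-r)$ and independent Gaussian entries. By (1) it is almost surely injective, which is (3).

(b) Let $\mathcal M$ be the manifold in the statement. Its dimension is $r(d-r)+RT$. Let $\Psi:\mathcal M\to\mathbb R^{pT}$ be the measurement map. We claim that its differential has a nonzero kernel at every point $L=UV$.

If $T\le R$, the hypothesis says that $pT<\dim\mathcal M$, and the claim follows. If $T>R$, it says that $n(p-R)<d-r$. The tangent vectors at $L$ are the matrices $\dot UV+U\dot V$, and there are two cases.

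- If $\mathcal A(U\dot V_1)=0$ for some $\dot V_1\ne0$, then $[U\dot V_1,0,\dots,0]$ is in the kernel.
- Otherwise $\dim\mathcal W=R$. The conditions $A_ju\in\mathcal W$ are then $n(p-R)<d-r$ linear equations, so they have a nonzero solution $u\in\mathcal U^\perp$. Let $v^\top=[v_1^\top,\dots,v_T^\top]$ be the first row of $V$. Each $\mathcal A(uv_t^\top)$ lies in $\mathcal W$, so it equals $\mathcal A(U\dot V_t)$ for some $\dot V_t$. The nonzero tangent vector $uv^\top-U\dot V$ is in the kernel.

By analyticity, the rank of the differential is locally constant outside a closed null set. There the constant rank theorem gives charts in which $\Psi$ does not depend on the last coordinate. Now $\Psi$ is injective on the set where a given decoder is correct. This set meets each line in the last coordinate direction at most once, so it is null by Fubini's theorem.

(c) For a separable operator that is injective on $\mathcal U^n$, the space $\mathcal W$ is the direct sum of the images of $\mathcal U$ under the $n$ diagonal blocks. The conditions $A_ju\in\mathcal W$ then amount to only $p-R=n(sd-r)$ equations in total. The two cases above apply unchanged. □

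### Step II: random supports

In Steps II–IV, $d$ is large, as the hypotheses of Theorems 2 and 3 force. "With high probability" means with probability at least $1-d^{-20}$. The constants $C',c'$ may change between occurrences. They depend only on $\kappa$, and not on $c_0,C_1,c,C$.

We say that $A$ has $\mathrm{RIP}(m)$ if every principal submatrix of $I-A^\top A$ of order at most $m$ has norm at most $1/2$. We use five standard facts.

- **(F1)** [6, Theorems 9.2 and 12.31] For $\log d\le m\le D$, $\mathrm{RIP}(m)$ holds with high probability for a Gaussian operator with $p\ge C'm\log(eD/m)$, and for a Hadamard operator with $p\ge C'm\log^4D$.
- **(F2)** [20, Theorem 5.39] Let an $m\times k$ matrix have independent rows satisfying the conditions on $\xi_t$ in (M1). With probability at least $1-2e^{-c'u^2}$, its singular values are within $C'\sqrt k+u$ of $\sqrt m$.
- **(F3)** [21, Theorem 5.2.10] If $\theta$ is uniform on $[-1,1]^m$ and $f$ is $b$-Lipschitz, then $\mathbb P(|f(\theta)-\mathbb Ef(\theta)|>u)\le2e^{-c'u^2/b^2}$.
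- **(F4)** [2, Theorem 11.6] For independent random signs $\epsilon_i$, a bounded set $\mathcal H\ni0$ and a convex nondecreasing $\Phi$, we have $\mathbb E\Phi(\sup_{h\in\mathcal H}\sum_i\epsilon_i|h_i|)\le\mathbb E\Phi(\sup_{h\in\mathcal H}\sum_i\epsilon_ih_i)$.
- **(F5)** [19, Theorem 1.6] Let $M_1,\dots,M_p$ be independent centered matrices with dimensions at most $d^3$. Suppose that $\|M_l\|\le b$ and $\|\mathbb EM_lM_l^\top\|,\|\mathbb EM_l^\top M_l\|\le v$. With high probability, $\|p^{-1}\sum_lM_l\|\le C'(\sqrt{v\log d/p}+b\log d/p)$.

The first lemma adapts the iterative dual construction of Candès and Tao [4]. Using soft thresholding makes the resulting map Lipschitz.

**Lemma 1.** *Let $A$ have $\mathrm{RIP}(2^{16}K)$. On the set of $K$-sparse vectors $z\in[-1,1]^D$ there is an odd map $\gamma$ into $\mathbb R^p$ such that*

$$\|z-A^\top\gamma(z)\|_\infty\le\tfrac1{128},\qquad\|\gamma(z)-\gamma(z')\|\le3\|z-z'\| .$$

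*Proof.* Put $K'=2^{14}K$ and $\tau_j=2^{-j-8}$. Let $\mathcal S_\tau$ denote entrywise soft thresholding at level $\tau$. Define

$$z_0=z,\qquad g_j=(I-A^\top A)z_j,\qquad z_{j+1}=\mathcal S_{\tau_j}(g_j).$$

We show by induction that $z_j$ is $K'$-sparse and $\|z_j\|\le2^{-j}\sqrt K$. Given this for $j$, the RIP shows that every index set $J$ with $|J|\le K'$ satisfies

$$\|(g_j)_J\|\le\tfrac12\|z_j\|\le2^{-j-1}\sqrt K=\tau_j\sqrt{K'}.$$

So fewer than $K'$ entries of $g_j$ exceed $\tau_j$ in absolute value. Taking $J$ to be the support of $z_{j+1}$ completes the induction.

Set $\gamma(z)=\sum_{j\ge0}Az_j$, which is odd in $z$. Since $A^\top Az_j=z_j-g_j$, we have

$$z-A^\top\gamma(z)=\sum_j(g_j-z_{j+1}).$$

The entries of this vector are at most $\sum_j\tau_j=1/128$ in absolute value.

For two inputs, let $J$ be the union of the supports of $z_j,z_j',z_{j+1},z'_{j+1}$, so that $|J|\le4K'$. Soft thresholding is 1-Lipschitz in each entry. Hence

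$$\|z_{j+1}-z'_{j+1}\|\le\|(g_j-g_j')_J\|\le\tfrac12\|z_j-z_j'\|.$$

Summing over $j$ and using the RIP once more gives the Lipschitz constant $2\sqrt{3/2}<3$. □

The next lemma uses symmetrization and contraction, as in Talagrand's sampling argument for subspaces of $L_1$ [17]. Gong, Lai and Ma [8] bound a related process, without compression, on the tangent space of a low-rank matrix. The bound here holds for all matrices.

**Lemma 2.** *Let $A$ have $\mathrm{RIP}(2^{16}K)$. Let $1\le T\le d^2$ and $\lambda=c_0/\sqrt{K+T}$, where $c_0$ is a sufficiently small absolute constant. Let $P_1$ and $P_2$ be fixed orthogonal projections on $\mathbb R^p$ and $\mathbb R^T$ with*

$$\max_i\|P_1a_i\|^2\le\frac{c_0}{\log d},\qquad\max_t\|P_2e_t\|^2\le\frac{c_0}{\log d}.$$

*For $\Delta\in\mathbb R^{D\times T}$ define*

$$\|\Delta\|_\sharp=\|\Delta\|_1+\lambda^{-1}\|(I-P_1)A\Delta(I-P_2)\|_* .$$

*With high probability over $\Omega$, the restriction $\Delta_\Omega$ of every $\Delta$ satisfies $\|\Delta_\Omega\|_1\le\frac38\|\Delta\|_\sharp$.*

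*Proof.* Let $\delta_{it}$ be the indicator of $(i,t)\in\Omega$. Since $\pi_{it}\le1/4$, it suffices to prove that

$$\zeta:=\sup_{\|\Delta\|_\sharp\le1}\sum_{i,t}(\delta_{it}-\pi_{it})|\Delta_{it}|\le\tfrac18 .$$

Let $\Theta_{it}=\delta_{it}\theta_{it}$, where the $\theta_{it}$ are new independent variables, uniform on $[-1,1]$. Put $\zeta'=\sup_{\|\Delta\|_\sharp\le1}\langle\Theta,\Delta\rangle$, and note that $\zeta'\le1$. For convex nondecreasing $\Phi$,

$$\mathbb E\Phi(\zeta)\le\mathbb E\Phi\Big(2\sup\sum\epsilon_{it}\delta_{it}|\Delta_{it}|\Big)\le\mathbb E\Phi\Big(2\sup\sum\epsilon_{it}\delta_{it}\Delta_{it}\Big)\le\mathbb E\Phi(4\zeta').$$

These inequalities are symmetrization, (F4), and Jensen's inequality with $\mathbb E|\theta_{it}|=1/2$. Choosing $\Phi(x)=\max\{x-1/16,0\}$ and applying Markov's inequality gives

$$\mathbb P(\zeta>1/8)\le64\,\mathbb P(\zeta'>1/64). \tag{6}$$

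By Chernoff's bound, a column of $\Omega$ has more than $K$ elements with probability at most $e^{(e-1)\rho D-K}\le d^{-30}$. Condition on an $\Omega$ with no such column. Apply $\gamma$ to each column of $\Theta$ to obtain $\Gamma\in\mathbb R^{p\times T}$. This is an odd function of $\theta$, and it is 3-Lipschitz in the Frobenius norm.

Let $\mathcal P(Z)=Z-(I-P_1)Z(I-P_2)$, which is an orthogonal projection on matrices. Then

$$\langle\Theta,\Delta\rangle=\langle\Theta-A^\top\Gamma+A^\top\mathcal P(\Gamma),\Delta\rangle+\langle\Gamma,(I-P_1)A\Delta(I-P_2)\rangle .$$

Consequently

$$\zeta'\le\max\Big\{\tfrac1{128}+\|A^\top\mathcal P(\Gamma)\|_\infty,\ \lambda\|\Gamma\|\Big\}. \tag{7}$$

Entry $(i,t)$ of $A^\top\mathcal P(\Gamma)$ equals $\langle\mathcal P(a_ie_t^\top),\Gamma\rangle$, which has mean zero by oddness. Moreover,

$$\|\mathcal P(a_ie_t^\top)\|_F^2\le\|P_1a_i\|^2+\|a_i\|^2\|P_2e_t\|^2\le\frac{3c_0}{\log d}.$$

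Apply (F3) to each of the at most $d^4$ entries. For small $c_0$ we obtain $\|A^\top\mathcal P(\Gamma)\|_\infty\le1/128$, except with probability $d^{-30}$.

The columns of $\Gamma$ are independent, centered, and of norm at most $3\sqrt K$. For a unit vector $v\in\mathbb R^T$, the function $\|\Gamma v\|$ therefore has mean at most $3\sqrt K$, and it is 3-Lipschitz in $\theta$. Apply (F3) on a $1/2$-net of the unit sphere with at most $5^T$ points. Since $K\ge\log d$, we get $\|\Gamma\|\le C'\sqrt{K+T}$, except with probability $d^{-30}$. Thus $\lambda\|\Gamma\|\le1/64$ for small $c_0$.

By (7), $\mathbb P(\zeta'>1/64)\le(T+2)d^{-30}$. Now (6) finishes the proof. □

### Step III: incoherence after compression

Put

$$\bar U=I_n\otimes U,\qquad B=A\bar U,\qquad\eta=\max_i\|P_{\mathcal W}a_i\|^2 .$$

The range of $B$ is $\mathcal W$.

**Lemma 3.** *Fix $A$ with $B$ injective, and let $C'\bar R\le T\le d^2$. With high probability, $W$ has column space $\mathcal W$, and*

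$$\max_t\|P_2e_t\|^2\le\frac{C'\bar R}T,\qquad\|A^\top Q\|_\infty^2\le\frac{C'\eta\log d}T .$$

*Here $P_2$ projects onto the row space of $W$, and $Q=(WW^\top)^{-1/2}W$ is its polar factor, with the inverse taken on $\mathcal W$.*

*Proof.* By (F2), with high probability $\sum_t\xi_t\xi_t^\top\succeq\frac34TI$ and $\|\xi_t\|^2\le C'\bar R\le T/4$ for all $t\le T$. This gives the column space, and also

$$\|P_2e_t\|^2=\xi_t^\top\Big(\sum_{t'}\xi_{t'}\xi_{t'}^\top\Big)^{-1}\xi_t\le\frac{C'\bar R}T .$$

For the last bound we work inside $\mathcal W$. Write $w_t=M\xi_t$ with $M=B\Sigma^{1/2}$. Fix $i$ and $t$, and put

$$a=P_{\mathcal W}a_i,\qquad G=\sum_{t'\ne t}w_{t'}w_{t'}^\top .$$

The event above implies $G\succeq\frac T2MM^\top$. This inequality does not involve $\xi_t$, so we may condition on the other $\xi_{t'}$ and assume it. Let $G$ have eigenvalues $g_1\ge\dots\ge g_R>0$ and orthonormal eigenvectors $q_1,\dots,q_R$.

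The formula $x^{-1/2}=\frac2\pi\int_0^\infty(x+\tau^2)^{-1}d\tau$ and the Sherman–Morrison identity give

$$a_i^\top Qe_t=\frac2\pi\int_0^\infty\phi(\tau)\,a^\top(G+\tau^2I)^{-1}w_t\,d\tau=\sum_{k=1}^Rh_k\frac{\langle a,q_k\rangle\langle q_k,w_t\rangle}{\sqrt{g_k}},$$

where

$$\phi(\tau)=\frac1{1+w_t^\top(G+\tau^2I)^{-1}w_t},\qquad h_k=\frac2\pi\int_0^\infty\frac{\phi(u\sqrt{g_k})}{1+u^2}\,du .$$

The function $\phi$ is nondecreasing with values in $[0,1]$, so $1\ge h_1\ge\dots\ge h_R\ge0$. Summation by parts yields

$$|a_i^\top Qe_t|\le\max_{m\le R}|\langle M^\top z_m,\xi_t\rangle|,\qquad z_m=\sum_{k\le m}g_k^{-1/2}\langle a,q_k\rangle q_k .$$

The vectors $z_m$ do not depend on $\xi_t$, and

$$\|M^\top z_m\|^2\le\frac2T\,z_m^\top Gz_m\le\frac{2\eta}T .$$

The sub-Gaussian tail of $\xi_t$ and a union bound over at most $d^6$ triples $(i,t,m)$ complete the proof. □

### Step IV: the two operators

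Let $p'=p$ for a Gaussian operator and $p'=p/\log d$ for a Hadamard operator. Under the hypotheses of Theorem 2 or Theorem 3, respectively,

$$p'\ge K,\qquad p'\ge C\bar R\log d. \tag{8}$$

**Lemma 4.** *Assume either the hypotheses of Theorem 2 together with (1), or those of Theorem 3. With probability at least $1-d^{-19}$, the matrix $A$ has $\mathrm{RIP}(2^{16}K)$, the matrix $B$ is injective, (3) holds, and*

$$\eta\le C'(\nu+\bar R/p'). \tag{9}$$

*Proof.* The RIP follows from (F1). In the Gaussian case we use $K\log(eD/K)\le C'(\rho D\log(e/\rho)+\log^2d)$.

*Gaussian case.* Theorem 1(a) gives injectivity and (3). Write

$$a_i=B\bar U^\top e_i+A(I-\bar U\bar U^\top)e_i .$$

The first term has norm at most $2\sqrt\nu$, since $\|B\|\le2$ with high probability by (F2). The second term is a centered Gaussian vector, independent of $B$, with covariance at most $I/p$. With high probability its projection onto $\mathcal W$ has squared norm at most $C'\bar R/p$ for all $i$. This proves (9).

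*Hadamard case.* Each of the $D$ signed rows of $H$ is a uniformly random sign vector $f$. Let $F$ be its $d\times n$ reshaping, and put $b=\bar U^\top f$. By (F2) and a union bound, with high probability all $D$ rows satisfy

$$\|F\|^2\le C'd,\qquad\|b\|^2\le C'\bar R .$$

Condition on such signs. The sampled rows $f_1,\dots,f_p$ are independent, with $\mathbb Ef_lf_l^\top=I$. Hence $\mathbb Eb_lb_l^\top=I$ and $\mathbb EF_lF_l^\top=nI$. By hypothesis, the quantities

$$\alpha=\frac{\bar R\log d}p,\qquad\beta=\frac{d\log d}{pn}$$

are at most $1/C$. We apply (F5) four times.

First, $B^\top B=p^{-1}\sum_lb_lb_l^\top$ deviates from $I$ by at most $C'\sqrt\alpha$. So $B^\top B\succeq I/2$. Thus $B$ is injective, and $\|P_{\mathcal W}x\|^2\le2\|B^\top x\|^2$ for all $x$.

Second, $B^\top a_i=p^{-1}\sum_lf_l(i)\,b_l$ has mean $\bar U^\top e_i$ and deviates from it by at most $C'\sqrt\alpha$. After enlarging $C'$ to allow a union bound, this holds for all $i$. This proves (9).

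Third, $\sum_jA_j^\top A_j=p^{-1}\sum_lF_lF_l^\top$. The centered summands have norm at most $C'd$ and variance at most $C'dn$, so the deviation from $nI$ is at most $C'n\sqrt\beta$. Hence $\sum_jA_j^\top A_j\succeq\frac n2I$.

Fourth, let $P=I-UU^\top$ and $M_l=(F_l^\top P)\otimes b_l\in\mathbb R^{nR\times d}$. These matrices are centered, because

$$\mathbb E\big[(e_j^\top F_l^\top Pu)\,b_l\big]=\bar U^\top(e_j\otimes Pu)=0\quad\text{for all }u,j .$$

They satisfy $\|M_l\|^2\le C'd\bar R$, and

$$\mathbb EM_l^\top M_l=\mathbb E\,\|b_l\|^2PF_lF_l^\top P\preceq C'\bar Rn\,I,\qquad\mathbb EM_lM_l^\top\preceq C'd\;\mathbb E\,(I\otimes b_lb_l^\top)=C'd\,I .$$

By (F5), $\|p^{-1}\sum_lM_l\|^2\le C'n(\alpha+\beta+\alpha\beta)\le n/8$.

For a unit vector $u\perp\mathcal U$, the vector $p^{-1}\sum_lM_lu$ is the stack of the vectors $B^\top A_ju$. Therefore

$$\sum_j\|(I-P_{\mathcal W})A_ju\|^2\ge\frac n2-2\cdot\frac n8=\frac n4. \tag{10}$$

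This proves (3). □

*Proof of Theorems 2 and 3.* Fix $c_0$ from Lemma 2. Then choose $C_1$ large, and finally $c$ small and $C$ large. By (8) and $\nu\log d\le c$, the number $T$ in (4) is at most $p\le d^2$.

Condition on the events of Lemmas 4 and 3, which do not involve $\Omega$. From (8) and (9),

$$\eta\log d\le C'(c+1/C),\qquad\eta K\le C'(\nu K+\bar R).$$

Also $\|P_2e_t\|^2\log d\le C'/C_1$. So Lemma 2 applies with $P_1=P_{\mathcal W}$. Furthermore,

$$\frac{\|A^\top Q\|_\infty^2}{\lambda^2}\le\frac{C'}{c_0^2}\Big(\eta\log d+\frac{\eta K\log d}T\Big)\le\frac{C'}{c_0^2}\Big(c+\frac1C+\frac1{C_1}\Big)\le\frac1{64}.$$

Every feasible point of (2) has the form $(W-A\Delta,\,S+\Delta)$. The subgradient inequality for the nuclear norm gives

$$\|W-A\Delta\|_*\ge\|W\|_*-\langle A^\top Q,\Delta\rangle+\|(I-P_1)A\Delta(I-P_2)\|_* .$$

For every $S$ supported on $\Omega$, we also have

$$\|S+\Delta\|_1\ge\|S\|_1+\|\Delta\|_1-2\|\Delta_\Omega\|_1 .$$

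On the event of Lemma 2, the objective therefore exceeds its value at $(W,S)$ by at least

$$\lambda\Big(1-\frac18-\frac34\Big)\|\Delta\|_\sharp=\frac\lambda8\|\Delta\|_\sharp. \tag{11}$$

Thus $(W,S)$ is the unique minimizer, simultaneously for all values of the corruptions, and $\hat{\mathcal W}=\mathcal W$. Identity (3) gives $\hat{\mathcal U}=\mathcal U$, and injectivity of $B$ gives $\hat L_t=L_t$ for $t\le T$. The failure probabilities sum to less than $d^{-10}$.

A later mini-batch has a support independent of these events. Apply Lemma 2 to it with one column and $P_2=0$. Every feasible perturbation in step 3 of Algorithm 1 has $A\Delta\in\mathcal W$, so $\|\Delta\|_\sharp=\|\Delta\|_1$. It increases the objective by at least $\|\Delta\|_1/4$. Hence $\hat E_t=E_t$ and $\hat L_t=L_t$.

For the converse in Theorem 2, draw $U$ uniformly among orthonormal frames and take Gaussian coefficients. The map $(U,V)\mapsto UV$ is a submersion onto the rank-$r$ matrices wherever $V$ has full rank, so $L$ has a density on $\mathcal M$. Condition on the operator and on any randomness of the decoder, and apply Theorem 1(b). Fubini's theorem gives the statement for almost every $\mathcal U$. □

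*Remark.* If $Y$ is perturbed by a dense matrix $Z$, then (11) gives $\|\hat S-S\|_1\le16\|Z\|_*/\lambda$. In the setting of Theorem 3, (10) shows that the stack in Algorithm 2, formed with the true $\mathcal W$, has no nonzero singular value below $\sqrt n/2$. We have not tried to obtain optimal error rates under dense noise.

### Step V: nonlinear models

*Proof of Theorem 4.* We use a covering argument of the kind found in [15], [16]. Let $\mathcal Z$ be a set of $D\times q$ matrices of rank $q$ whose Hausdorff dimension is less than $pq$. We claim that almost surely $AZ\ne0$ for all $Z\in\mathcal Z$.

By countable additivity we may restrict to $\sigma_{\min}(Z)\ge1/b$ and $\|A\|\le b$, for a fixed $b$. If $A$ annihilates a member of a subset of diameter $\varepsilon$, then $\|AZ_0\|_F\le b\varepsilon$ for a fixed member $Z_0$ of that subset. This has probability $O(\varepsilon^{pq})$, since $AZ_0$ has a uniformly bounded density. Summing over covers proves the claim.

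Since $0\in\mathcal X$, every $x\in\mathcal X$ satisfies $A_jx\in\mathcal A(\mathcal X^n)$ for all $j$. Conversely, suppose that $x\notin\mathcal X$ and $A_jx=\mathcal A(X^j)$ with $X^j\in\mathcal X^n$ for each $j$. The matrices

$$Z_j=xe_j^\top-X^j,\qquad j=1,\dots,n,$$

are nonzero and lie in the kernel of $\mathcal A$.

If they are linearly independent, the tuple $(Z_j)_{j\le n}$ belongs to a fixed set of dimension at most $d+kn^2<pn$. The claim excludes this.

Otherwise choose a maximal independent subfamily $(Z_j)_{j\in J}$, with $1\le q=|J|<n$, and an index $i\notin J$. Write $Z_i=\sum_{j\in J}\alpha_jZ_j$. Column $i$ of this identity reads

$$x=X^ie_i-\sum_{j\in J}\alpha_jX^je_i .$$

So $(Z_j)_{j\in J}$ is a polynomial function of $qn+1$ points of $\mathcal X$ and $q$ scalars. Such tuples form a set of dimension at most

$$k(qn+1)+q\le q(kn+k+1)<pq .$$

The claim excludes this for each of the finitely many pairs $(J,i)$. □

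## IV. Numerical Examples

We report no simulations. Table I evaluates Theorem 1, whose threshold is exact for uncorrupted data. The first three rows use parameters from the experiments in [14].

TABLE I: Mini-batch size required for recovery.

| $d$ | $r$ | $s$ | Joint compression (exact) | Separable compression (lower bound) |
|---|---|---|---|---|
| 2048 | 2 | 0.3 | 2 | 4 |
| 256 | 12 | 0.1 | 5 | 18 |
| 256 | 3 | 0.015 | 18 | 302 |
| $10^6$ | 10 | 0.01 | 11 | 101 |
| $10^6$ | 10 | 0.001 | 32 | 1011 |

For the first row, [14] reports a large improvement when the mini-batch size grows from 1 to 4, and attributes it to faster convergence. If one operator was applied to each whole mini-batch there, Theorem 1 suggests a different explanation: the subspace is not identifiable at size 1, while size 4 is above the threshold.

## V. Conclusion

A single fixed operator suffices for online compressed robust PCA once the mini-batch size reaches $\sqrt{(d-r)/(sd-r)}$, and no operator suffices below it. At this size, one convex program and one null-space computation recover the subspace from a nearly minimal number of measurements. Each later mini-batch is then decoded on arrival. It remains open whether fast operators attain the exact threshold, and whether the nonlinear models of Theorem 4 can be learned efficiently.
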